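# Estimating causal effects when the interference model is unknown: the exact first-order cost of mis-specification under bounded influence

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based estimators of network causal effects need an interference graph and an exposure model, and usually neither is known. We suppose that the potential outcomes of $n$ units lie within average distance $\eta$ of some member of an arbitrary class of candidate models. In each candidate, the outcomes and the total influence of any one treatment are bounded. The design satisfies a concentration condition shared by Bernoulli, completely randomized and bounded-cluster designs.

For every such class, we determine the limit as $\eta\to0$ of the large-sample minimax root mean squared error divided by $\eta$. It is the least weight bound at which $e^{o(n)}$ linear estimators, with weights of bounded influence, include a nearly unbiased one for every *pair* of candidates.

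For graphs of bounded degree under a Bernoulli design, this gives a combinatorial criterion. The total and direct effects can be estimated with large-sample error $O(\eta)$ if and only if each candidate lies, up to $o(n)$ edges, in one of $e^{o(n)}$ graphs of bounded degree. The same condition characterizes sub-Gaussian estimation when there is no mis-specification and outcomes are bounded in mean square. Under the balanced Bernoulli design and general exposure, an explicit estimator handles $e^{o(n)}$ arbitrary regular graphs of a fixed degree at the same first-order cost as one known graph.

## 1 Introduction

A randomized experiment on a network is analyzed under a model that says whose treatments can affect each unit, and how. Some such model is unavoidable (Basse and Airoldi, 2018). Karwa and Airoldi (2018) showed how heavily the classical strategies depend on it. The difference in means can be badly biased, and the Horvitz–Thompson weights that remove the bias are functions of the graph and the exposure model. They left open the problem of finding estimation strategies when neither is known.

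In practice the analyst has partial knowledge. Interference may travel along one of several measured networks, along an unknown subset of reported friendships, or between units that are close in an unknown metric. Each kind of knowledge defines a class of candidate models. The class may be enormous, and no member is likely to be exactly right. We ask which classes permit reliable estimation, what the uncertainty costs, and which estimator pays the least.

**Related work.** With a correct exposure mapping, Aronow and Samii (2017) give unbiased estimators, and Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) develop minimax theories. Without one, earlier work uses an estimand that depends on the design (Sävje, Aronow and Hudgens, 2021; Sävje, 2024), assumes decay along a known network (Leung, 2022), or combines structural assumptions with additional measurements (Yu et al., 2022; Cortez, Eichhorn and Yu, 2022). Gao et al. (2026) prove impossibility results for testing an exposure model.

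The closest work is Weinstein and Nevo (2023), whose estimator is unbiased if one of $K$ given networks is correct. It keeps only the units that have the required exposure under all $K$. For the total effect, a balanced Bernoulli design and edge-disjoint $d$-regular graphs, its weights have size $2^{Kd+1}$. Ours have size at most $2^{d+1}$ for every $K$.

Our way of combining pairwise estimators comes from work on unions of convex sets (Cai and Low, 2004; Juditsky and Nemirovski, 2020). The general optimality guarantees there lose a factor that grows with the number of sets. Measuring error per unit of contamination goes back to Hampel (1974) and Donoho and Liu (1988). Our main contribution is an exact converse that holds for any number of candidates. Its proof uses an entropy penalization in the spirit of Austin (2018) and Eldan (2018), and the second-moment method (Ingster and Suslina, 2003).

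### 1.1 Summary of contributions and organization

Section 2 explains the ideas and Section 3 sets up the framework. Proofs are in the Appendix.

*The minimax error:* Theorem 4.1 gives the large-sample minimax error over all estimators, exactly to first order in the amount of mis-specification. It covers every class of bounded models of bounded influence, under any concentrated design.

*What must be known about the graph:* Theorem 5.1 gives a necessary and sufficient condition on a class of bounded-degree graphs under a Bernoulli design. It also determines the first-order cost up to constants.

*A new strategy:* Theorem 5.2 gives an explicit estimator for $K$ candidate graphs under the balanced Bernoulli design, with a finite-sample guarantee. Proposition 5.3 shows that, for the total effect and in the worst case over classes, no other design has a smaller first-order cost.

## 2 Overview of the main results

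**Pairs of models suffice.** Suppose that for every two candidates we have an estimator that is valid under both, and arrange the estimates in a symmetric matrix. All entries in the row and column of the true model are accurate. The min-max value of the matrix is therefore accurate too. The true model never has to be identified.

**Two kinds of uncertainty are affordable.** One is global: a choice among $e^{o(n)}$ possibly unrelated networks. The other is local: each unit separately has a short list of possible neighborhoods. For bounded degrees and a Bernoulli design, every class that permits error proportional to the mis-specification is a combination of these two. Lists of length $L$ cost a factor of order $\sqrt L$.

**No other estimator does better.** If no small family of linear estimators serves all pairs, duality gives a prior under which each one fails with overwhelming probability. We tilt this prior so that a small amount of information cannot move its mean. The experiment then behaves as if only the prior mean of the signal were present, and a small mis-specification can erase that mean.

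## 3 Potential outcomes under an unknown interference model

### 3.1 Candidate models and estimands

Let $\mathbf Z\in\{0,1\}^n$ be the random treatment assignment. A *table* is a function $f:\{0,1\}^n\to\mathbb R^n$. For $x\in\mathbb R^n$ write $|x|_1=n^{-1}\sum_i|x_i|$ and $|x|_2^2=n^{-1}\sum_ix_i^2$. For tables write

$$\langle f,g\rangle=\frac1n\sum_i\mathbb E f_i(\mathbf Z)g_i(\mathbf Z),\qquad \|f\|_2^2=\langle f,f\rangle,\qquad \|f\|_1=\mathbb E|f(\mathbf Z)|_1,$$

and $\|f\|_\infty=\max_{i,\mathbf z}|f_i(\mathbf z)|$. The *influence* $I(f)$ is the maximum of $\sum_i|f_i(\mathbf z)-f_i(\mathbf z')|$ over assignments that differ in one coordinate.

**Definition 1 (Candidate model).** Fix $B\ge1$, independent of $n$. A candidate model is a nonempty convex set $M=-M$ of tables with $\|f\|_\infty\le1$ and $I(f)\le B$.

Any exposure model on a graph of maximum degree $d$ defines a candidate with $B=2(d+1)$, with or without additivity, linearity or constant effects. A model that is linear in own treatment and in the fraction of treated neighbors qualifies on a regular graph of any degree.

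For each $n$, let $\mathcal M_n$ be an arbitrary nonempty class of candidates. The potential outcomes are

$$Y_i(\mathbf z)=\alpha_i+f_i(\mathbf z)+r_i(\mathbf z),\qquad |\alpha_i|\le1,\quad f\in M\in\mathcal M_n,\quad \max_{\mathbf z}|r(\mathbf z)|_1\le\eta. \tag{1}$$

The baselines $\alpha$, the model $M$, the table $f$ and the remainder $r$ are fixed and unknown. The remainder may depend on all treatments. It allows for wrong neighborhoods at a small fraction of units, weak long-range effects, and small cascades whose location depends on the assignment.

The estimand is

$$\theta(f)=\frac1n\sum_i\theta_i(f_i),\qquad \theta_i(h)=\mathbb E_{\phi_i}h-\mathbb E_{\psi_i}h,$$

where $\phi_i,\psi_i$ are given distributions on assignments. This includes marginal effects. The total effect has $\theta_i(h)=h(\mathbf 1)-h(\mathbf 0)$. The direct effect has $\theta_i(h)=h(\mathbf e_i)-h(\mathbf 0)$, where $\mathbf e_i$ treats only unit $i$.

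An estimator $\hat\theta$ is any measurable function of $(\mathbf Z,Y(\mathbf Z))$. With the supremum taken over (1), define

$$R_n(\eta)=\inf_{\hat\theta}\sup\big\{\mathbb E(\hat\theta-\theta(f))^2\big\}^{1/2},\qquad R(\eta)=\limsup_{n\to\infty}R_n(\eta).$$

**Remark 1.** As is usual in robust statistics, the target is the effect in the model, $\theta(f)$. For the total effect $|\theta(Y)-\theta(f)|\le2\eta$, so targeting $\theta(Y)$ changes $R(\eta)$ by at most $2\eta$.

### 3.2 Designs

**Definition 2 (Concentrated design).** A sequence of designs is concentrated if for every $t>0$ there is $c>0$ such that, for all large $n$,

$$\mathbb P\big(|F(\mathbf Z)-\mathbb EF(\mathbf Z)|>tn\big)\le e^{-cn}$$

for every $F:\{0,1\}^n\to\mathbb R$ that is 1-Lipschitz in Hamming distance.

**Proposition 3.1.** *The following designs are concentrated:*

1. *Bernoulli and completely randomized designs;*
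2. *cluster randomized designs with bounded cluster sizes;*
3. *the independent set design of Karwa and Airoldi (2018) on a graph of bounded degree, with egos treated by independent coin flips;*
4. *any re-randomization of these with acceptance probability $e^{-o(n)}$.*

## 4 The minimax error under mis-specification

A table of weights $w$ defines the linear estimator

$$\hat\theta(w)=\frac1n\sum_iw_i(\mathbf Z)Y_i(\mathbf Z).$$

Let $\mathcal W(\kappa,D)$ be the convex set of weights with $\mathbb Ew_i(\mathbf Z)=0$ for all $i$, $\|w\|_\infty\le\kappa$ and $I(w)\le D$. The *bias* of $w$ on $M$ is $\sup_{f\in M}|\langle w,f\rangle-\theta(f)|$.

**Definition 3 (Pair covering number).** Let $N_n(\kappa,D,\varepsilon)$ be the least size of a set $W\subset\mathcal W(\kappa,D)$ such that, for all $M,M'\in\mathcal M_n$, some $w\in W$ has bias at most $\varepsilon$ on both. Put

$$\kappa^*=\inf\big\{\kappa>0:\ \text{for every }\varepsilon>0\text{ there is }D\text{ with }\log N_n(\kappa,D,\varepsilon)=o(n)\big\}. \tag{2}$$

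Both quantities may be infinite.

Given such a set $W$, choose a suitable $w^{M,M'}=w^{M',M}\in W$ for each pair. The *pairwise estimator* is

$$\hat\theta=\min_{M}\max_{M'}\ \hat\theta\big(w^{M,M'}\big). \tag{3}$$

**Theorem 4.1 (Exact first-order error).** *For every concentrated design, every sequence of classes of candidate models and every estimand of Section 3.1,*

$$\lim_{\eta\downarrow0}\frac{R(\eta)}{\eta}=\sup_{\eta>0}\frac{R(\eta)}{\eta}=\kappa^*.$$

*If $\kappa^*<\infty$, one sequence of pairwise estimators, not depending on $\eta$, has worst-case root mean squared error at most $\kappa^*\eta+o(1)$ for every $\eta\ge0$.*

Thus the first-order performance of arbitrary procedures, including those that try to learn the graph or the exposure model, is determined by the biases of linear estimators.

**Example 1 (Additivity).** Take the direct effect and a Bernoulli($p$) design. Let the candidates be the additive models $f_i=\beta_iz_i+h_i(\mathbf z_{N_i})$, where $N_i$ is the set of neighbors of $i$, on *all* graphs of maximum degree at most $d$.

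The classical weights $z_i/p-(1-z_i)/(1-p)$ are unbiased on every candidate. Conversely, $f_i=z_i$ has $\theta(f)=1$, and $\langle w,f\rangle\le\kappa\min(p,1-p)$ for all $w\in\mathcal W(\kappa,D)$. Hence $\kappa^*=1/\min(p,1-p)$, and ignoring the network is optimal to first order.

## 5 Unknown interference graphs

In this section $\theta$ is the total or the direct effect, and $\mathcal G_n$ is a class of undirected graphs of maximum degree at most $d$. Write $S_i^G$ for unit $i$ together with its neighbors in $G$.

The *general exposure* model of $G$ consists of all tables with $\|f\|_\infty\le1$ in which $f_i$ depends only on the treatments in $S_i^G$. In the *symmetric exposure* model, $f_i$ depends only on $z_i$ and the number of treated neighbors.

### 5.1 A necessary and sufficient condition

**Definition 4 (List number).** A list system of length $L$ gives each unit $i$ a list of at most $L$ sets, each containing $i$ and having at most $d+1$ elements. It $\varepsilon$-covers $G$ if $S_i^G$ is on the list of $i$ for all but $\varepsilon n$ units. The list number $L^*$ is the least $L$ such that, for every $\varepsilon>0$, some family of $e^{o(n)}$ list systems of length $L$ contains an $\varepsilon$-cover of each $G\in\mathcal G_n$. If there is no such $L$, then $L^*=\infty$.

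**Theorem 5.1 (What must be known).** *Fix $d$ and a Bernoulli design with fixed $p\in(0,1)$. There are constants $c,C>0$, depending only on $d$ and $p$, such that under general or symmetric exposure*

$$c\sqrt{L^*}\le\kappa^*\le C\sqrt{L^*}. \tag{4}$$

*Moreover, the following are equivalent.*

**(a)** *$R(\eta)=O(\eta)$ as $\eta\downarrow0$.*

**(b)** *There are a constant $d'$ and a family of $e^{o(n)}$ graphs of maximum degree at most $d'$ such that each $G\in\mathcal G_n$ has all but $o(n)$ of its edges in one of them, uniformly in $G$.*

**(c)** *There are a constant $V$ and a sequence of estimators such that, for each fixed $t>0$ and all large $n$,*

$$\sup_{G,Y}\ \mathbb P\big(|\hat\theta-\theta(Y)|>t\big)\le e^{-nt^2/V}.$$

*Here $G\in\mathcal G_n$, each $Y_i$ depends only on the treatments in $S_i^G$, and $n^{-1}\sum_i\max_{\mathbf z}Y_i(\mathbf z)^2\le1$.*

Statement (c) involves no mis-specification. It says that the effective sample size is proportional to $n$, as it is for a known graph.

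**Example 2 (An unknown metric).** Units have covariates $x_i\in\mathbb R^m$. Two units interfere when $(x_i-x_j)^\top Q(x_i-x_j)\le1$, for an unknown matrix $Q$ that gives maximum degree at most $d$. The graph is determined by the signs of at most $n^2$ affine functions of $Q$, so there are $n^{O(m^2)}$ candidates. Hence $L^*=1$ whenever $m^2\log n=o(n)$.

**Example 3 (An unknown partner).** Units are divided into known groups of even size $m_n$, and the graph is an unknown perfect matching within groups. Condition (b) holds if $m_n$ is bounded. It fails if $m_n\to\infty$, however slowly. Indeed, there are $\exp\{\frac n2\log m_n-O(n)\}$ candidates, and one graph of degree $d'$ accounts for at most $(d'+1)^nm_n^{o(n)}$ of them.

### 5.2 A new strategy for many candidate graphs

Unbiased weights are far from unique (Karwa and Airoldi, 2018, Section 5). Under the balanced Bernoulli design, this freedom lets us serve two graphs with weights no larger than those needed for one.

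Fix $G$, $G'$ and $i$. Enlarge the smaller of $S_i^G$ and $S_i^{G'}$ by elements of the larger until they have the same size $m$. Call the resulting sets $S$ and $S'$, and let $k=|S\setminus S'|$. For an assignment $\mathbf u$, define

$$h_i^{\mathbf u}(\mathbf z)=\begin{cases}2^m&\text{if }\mathbf z=\mathbf u\text{ on }S\text{ or on }S',\\[2pt] -2^m/(2^k-1)&\text{if }\mathbf z=\mathbf u\text{ on }S\cap S'\text{ but on neither }S\text{ nor }S',\\[2pt] 0&\text{otherwise.}\end{cases}$$

The middle case is empty when $k=0$. Put $w_i^{G,G'}=h_i^{\mathbf 1}-h_i^{\mathbf 0}$ for the total effect, and $w_i^{G,G'}=h_i^{\mathbf e_i}-h_i^{\mathbf 0}$ for the direct effect. Use the same enlargement for both orders of a pair.

**Theorem 5.2.** *Consider the general exposure models of $K$ graphs of maximum degree at most $d$, under the Bernoulli$(1/2)$ design. For all $n,d,K$ and $\delta\in(0,1)$, the estimator (3) with these weights satisfies*

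$$|\hat\theta-\theta(f)|\le2^{d+1}\left(\eta+(2d+1)\sqrt{\frac{8\log(2K/\delta)}{n}}\right)$$

*with probability at least $1-\delta$ under (1). If $d$ is fixed, the graphs are $d$-regular and $\log K=o(n)$, then $\kappa^*=2^{d+1}$, the same value as for one known graph.*

The constant cannot be improved in general, even by a design that is tailored to the class and need not be concentrated.

**Proposition 5.3.** *Fix $d$ and $0<\eta\le2^{-(d+1)}$, and let $n\to\infty$ through multiples of $d+1$. There are classes of at most $n^2$ graphs, all $d$-regular, for which every design and estimator of the total effect has worst-case root mean squared error at least $2^{d+1}\eta-o(1)$ under general exposure.*

## 6 Discussion

Within this framework, the interference model need not be known, tested or learned. It is necessary and sufficient for error $O(\eta)$ that a subexponential family of bounded weights serve the candidates two at a time.

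Three limitations remain. First, Theorem 4.1 lets $n\to\infty$ before $\eta\to0$, and it excludes growing influence and designs with large clusters. Second, $\kappa^*=\infty$ does not rule out consistency when $\eta=0$. In Example 3 with $m_n\le\log\log n$, the Horvitz–Thompson estimator that treats each group as a clique is consistent. We do not characterize bare consistency. Third, computing (3) takes of order $K^2$ linear estimates, so very large classes will need algorithms that use their structure.

## A Proofs

### A.1 Standard tools

Besides the minimax and Hahn–Banach theorems, we use the following facts. KL denotes relative entropy.

**(T1)** (McDiarmid, 1989.) If changing the $j$th of several independent variables changes $F$ by at most $c_j$, then $\mathbb P(|F-\mathbb EF|>t)\le2\exp(-2t^2/\sum_jc_j^2)$. If $F$ is a function of a uniform permutation of $m$ objects and a transposition changes it by at most $c$, the bound is $2\exp(-t^2/(2mc^2))$.

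**(T2)** (Symmetrization and contraction; Ledoux and Talagrand, 1991.) Let $w,w^1,\dots,w^J$ be i.i.d., let $\sigma_j$ be independent random signs, and let $h$ be $\ell$-Lipschitz. For finitely many bounded functions $\Gamma(\cdot,x)$,

$$\mathbb E\max_x\Big\{\mathbb Eh(\Gamma(w,x))-\frac1J\sum_jh(\Gamma(w^j,x))\Big\}\le2\ell\,\mathbb E\max_x\frac1J\sum_j\sigma_j\Gamma(w^j,x).$$

**(T3)** (Talagrand, 1996.) Any law $P$ on $\mathbb R^n$ can be coupled with a Gaussian $Q$ of covariance $s^2I$ so that the expected squared Euclidean distance is at most $2s^2\,\mathrm{KL}(P\|Q)$.

**(T4)** (O'Donnell, 2014, Section 10.3.) Under a Bernoulli($p$) design, every polynomial $h$ of degree at most $d+1$ satisfies $(\mathbb Eh^2)^{1/2}\le C_0\mathbb E|h|$, where $C_0=C_0(d,p)$.

**(T5)** (Data processing.) For any event $A$, $\mathrm{KL}(P\|Q)\ge P(A)\log(1/Q(A))-\log2$.

### A.2 Proof of Proposition 3.1

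Items 1 and 2 follow from (T1).

For item 3 we localize as in Nguyen and Onak (2008). Give the units independent uniform labels and coins, and run the greedy algorithm in increasing order of label. Let $Z_i'$ be the treatment that $i$ receives when the algorithm is run only on the ball of radius $\rho$ around $i$. Then $Z_i'=Z_i$ unless a path of $\rho$ edges with decreasing labels starts at $i$.

Let $U$ count the units at which such a path starts. If the degree is at most $d$, then $\mathbb EU\le nd^\rho/(\rho+1)!\le tn/8$ for a large fixed $\rho$. Both $U$ and $F(\mathbf Z')$ have bounded differences in the labels and coins, and $|F(\mathbf Z)-F(\mathbf Z')|\le U$. Applying (T1) to both proves the claim.

For item 4, conditioning multiplies tail probabilities by at most $e^{o(n)}$. Since the range of $F$ is at most $n$, it therefore moves the mean by $o(n)$. ∎

### A.3 Proof of Theorem 4.1: upper bound

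Take $\kappa$ in the set in (2), any $\varepsilon>0$, and a corresponding $W$ of size $e^{o(n)}$. Let $M_0$ be the true candidate. The estimator (3) lies between $\min_M\hat\theta(w^{M,M_0})$ and $\max_M\hat\theta(w^{M_0,M})$. Hence

$$|\hat\theta-\theta(f)|\le\max_M\big|\hat\theta(w^{M_0,M})-\theta(f)\big|. \tag{5}$$

For $w\in W$, the sum $F_w=\sum_iw_i(\alpha_i+f_i)$ has mean $n\langle w,f\rangle$ and Lipschitz constant at most $\kappa B+2D$. The remainder $r$ contributes at most $\kappa\eta$ to $\hat\theta(w)$. Therefore

$$|\hat\theta-\theta(f)|\le\kappa\eta+\varepsilon+T_n,\qquad T_n=\max_{w\in W}\frac{|F_w-\mathbb EF_w|}{n}\le4\kappa.$$

Concentration and a union bound give $\mathbb ET_n^2\to0$, uniformly in $\alpha$ and $f$. This term does not involve $\eta$. Letting $\kappa\downarrow\kappa^*$ and $\varepsilon\downarrow0$ slowly enough with $n$ gives the required estimators. ∎

### A.4 Proof of Theorem 4.1: lower bound

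There is nothing to prove if $\kappa^*=0$. Otherwise fix $0<\kappa<\kappa^*$. By (2) there is $\varepsilon\in(0,1)$ such that, for every $D$,

$$\limsup_n\ n^{-1}\log N_n(\kappa,D,13\varepsilon)>0.$$

Take $D=B\kappa^2/(2\varepsilon)$ and write $\mathcal W=\mathcal W(\kappa,D)$. Let $\mathcal X$ be the set of pairs $x=(f,f')$ of tables, each belonging to some candidate. Define

$$\Gamma(w,x)=\theta(f-f')-\langle w,f-f'\rangle.$$

This function is affine in each argument, and $|\Gamma|\le4+2\kappa$.

**Lemma A.1.** *There are $\delta>0$ and an infinite set $\mathcal N$ such that, for each $n\in\mathcal N$, some finitely supported distribution $\nu$ on $\mathcal X$ satisfies*

$$\nu\{x:\Gamma(w,x)\le4\varepsilon\}\le e^{-\delta n}\qquad\text{for all }w\in\mathcal W.$$

*Proof.* Let $k=\lceil\kappa^2/\varepsilon^2\rceil$. Choose $\delta>0$ so that $N_n(\kappa,D,13\varepsilon)\ge e^{3k\delta n}$ for infinitely many $n$, and consider a large such $n$.

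Since $\mathcal X$ is bounded and finite-dimensional, it has a finite subset $\mathcal X_0$ such that each $x\in\mathcal X$ has some $x_0\in\mathcal X_0$ with $\sup_{w\in\mathcal W}|\Gamma(w,x)-\Gamma(w,x_0)|\le4\varepsilon$.

Suppose that no $\nu$ on $\mathcal X_0$ has the stated property. The weights define only finitely many subsets $\{x:\Gamma(w,x)\le4\varepsilon\}$ of $\mathcal X_0$. The finite minimax theorem thus gives a distribution $\pi$ on $\mathcal W$ with

$$\pi\{w:\Gamma(w,x)\le4\varepsilon\}>e^{-\delta n}\qquad\text{for all }x\in\mathcal X_0.$$

Let $h$ equal 1 below $4\varepsilon$, equal 0 above $8\varepsilon$, and be linear in between. Draw $w^1,\dots,w^J$ from $\pi$. Since $|\theta(f-f')|\le4$ and $\|f-f'\|_2\le2$, the right side of (T2) is at most

$$\frac1{2\varepsilon J}\Big(4\,\mathbb E\Big|\sum_j\sigma_j\Big|+2\,\mathbb E\Big\|\sum_j\sigma_jw^j\Big\|_2\Big)\le\frac{2+\kappa}{\varepsilon\sqrt J}.$$

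For $J=\lceil(2+\kappa)^2\varepsilon^{-2}e^{2\delta n}\rceil$ this is at most $e^{-\delta n}$. Some realization therefore has $\sum_jh(\Gamma(w^j,x))>0$ for every $x\in\mathcal X_0$. For that realization, $\min_j\Gamma(w^j,x)\le12\varepsilon$ for every $x\in\mathcal X$.

Fix candidates $M,M'$. The minimax theorem, applied to the convex hull of the $w^j$ and the closure of $M\times M'$, gives one $w$ in the hull with $\Gamma(w,\cdot)\le12\varepsilon$ on $M\times M'$. Both models are symmetric and contain 0, so $w$ has bias at most $12\varepsilon$ on both.

We finish with Maurey's sampling argument. Draw $k$ of the $w^j$ independently, with probabilities given by their coefficients in $w$. Their average has mean squared $\|\cdot\|_2$-distance at most $\kappa^2/k\le\varepsilon^2$ from $w$. Some such average thus has bias at most $13\varepsilon$ on both models.

There are at most $J^k$ averages, and all lie in $\mathcal W$. Hence $N_n(\kappa,D,13\varepsilon)\le J^k<e^{3k\delta n}$ for large $n$, a contradiction. ∎

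**Lemma A.2.** *For all large $n\in\mathcal N$ there are a vector $b\in[-2,2]^n$ and a finitely supported distribution $\mu$ on $\mathcal X$, with mean $(\bar f,\bar f')$ and $\bar g=\bar f-\bar f'$, such that*

$$\theta(\bar g)\ge\kappa\|\bar g-b\|_1+\varepsilon. \tag{6}$$

*Moreover, for each $\gamma>0$ there is $c>0$ such that the following hold for all large $n\in\mathcal N$, and likewise with $f'$ in place of $f$.*

**(i)** *$\mu\{|\theta(f)-\theta(\bar f)|>\gamma\}\le e^{-cn}$.*

**(ii)** *Let $0<a^2\le cs^2$. Let $f$, drawn from $\mu$, and $\xi\sim N(0,s^2I)$ be independent. The random table $X=\xi+af$ can be coupled, independently of $\mathbf Z$, with a random table $\bar X$ such that $\bar X(\mathbf z)\sim N(a\bar f(\mathbf z),s^2I)$ for every $\mathbf z$, and*

$$\mathbb E|X(\mathbf Z)-\bar X(\mathbf Z)|_2^2\le4a^2\gamma+2s^2/n.$$

*Proof.* **Tilting the prior.** Put $v(x)=(f,f',\theta(f),\theta(f'))$, with squared norm

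$$\|v(x)\|^2=\|f\|_2^2+\|f'\|_2^2+\theta(f)^2+\theta(f')^2\le10.$$

For a distribution $\rho$ on the support of $\nu$, let $m(\rho)=\mathbb E_\rho v$. For a large constant $\Lambda$, chosen below, let $\mu$ maximize

$$\Phi(\rho)=\|m(\rho)\|^2-\frac\Lambda n\mathrm{KL}(\rho\|\nu).$$

Since $\Phi(\mu)\ge\Phi(\nu)\ge0$, we have $\mathrm{KL}(\mu\|\nu)\le10n/\Lambda$.

The function $\Psi(\rho)=\Phi(\rho)-\|m(\rho)-m(\mu)\|^2$ is also maximized at $\mu$. It is an affine function of $\rho$ minus $(\Lambda/n)\mathrm{KL}(\rho\|\nu)$. The Gibbs variational identity therefore gives $\Psi(\mu)-\Psi(\rho)=(\Lambda/n)\mathrm{KL}(\rho\|\mu)$. Using $\Phi(\rho)\le\Phi(\mu)=\Psi(\mu)$, we obtain

$$\|m(\rho)-m(\mu)\|^2=\Phi(\rho)-\Psi(\rho)\le\frac\Lambda n\mathrm{KL}(\rho\|\mu).$$

Take $\rho$ to be $\mu$ conditioned on the event below. This shows that for every $u$ with $\|u\|\le2$,

$$\mu\{\langle u,v-m(\mu)\rangle>\gamma\}\le e^{-\gamma^2n/(4\Lambda)}. \tag{7}$$

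Statement (i) follows by taking $u$ to be plus or minus a coordinate vector.

**Proof of (6).** By Lemma A.1 and (T5), $\mu\{\Gamma(w,\cdot)\le4\varepsilon\}\le11/(\Lambda\delta)$ for all $w\in\mathcal W$ and large $n$. Since $\Gamma$ is bounded, we can fix $\Lambda$, independent of $n$, so that

$$\theta(\bar g)-\langle w,\bar g\rangle=\mathbb E_\mu\Gamma(w,\cdot)\ge2\varepsilon\qquad\text{for all }w\in\mathcal W.$$

Let $\mathrm{cl}$ denote clipping to $[-1,1]$, and put $\tau=4\varepsilon/\kappa$. By the intermediate value theorem there is $b_i\in[-2,2]$ for which

$$w_i=\kappa\,\mathrm{cl}\big((\bar g_i-b_i)/\tau\big)$$

has mean zero. Also $I(w)\le2B\kappa/\tau=D$, so $w\in\mathcal W$. Since $y\,\mathrm{cl}(y/\tau)\ge|y|-\tau/4$,

$$\langle w,\bar g\rangle=\langle w,\bar g-b\rangle\ge\kappa\|\bar g-b\|_1-\varepsilon.$$

This proves (6).

**Proof of (ii).** Let $\tilde f$ be an independent copy of $f$, and define the overlap

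$$O(\mathbf z)=\frac1n\sum_i(f_i-\bar f_i)(\mathbf z)\,(\tilde f_i-\bar f_i)(\mathbf z).$$

Then $|O|\le4$ and $nO$ is $8B$-Lipschitz. The design mean of $O$ is $\langle f-\bar f,\tilde f-\bar f\rangle$. By (7), applied conditionally on $f$, this mean exceeds $\gamma$ with exponentially small probability. Because the design is concentrated, we get $\mathbb P(O(\mathbf Z)>2\gamma)\le e^{-4cn}$ for some $c>0$ and all large $n$.

Let $P$ be the law of $(\mathbf Z,\xi+af(\mathbf Z))$ and $Q$ the law of $(\mathbf Z,\xi+a\bar f(\mathbf Z))$. Put $\lambda=a^2/s^2\le c$. Jensen's inequality and Gaussian integration give

$$e^{\mathrm{KL}(P\|Q)}\le\int\Big(\frac{dP}{dQ}\Big)^2dQ=\mathbb Ee^{\lambda nO(\mathbf Z)}\le e^{2\lambda\gamma n}+1.$$

Thus $\mathrm{KL}(P\|Q)\le2\lambda\gamma n+\log2$. For each $\mathbf z$, generate $\bar X(\mathbf z)$ from $X(\mathbf z)$ using the coupling in (T3). Averaging over $\mathbf Z$ bounds the cost by $2s^2\mathrm{KL}(P\|Q)/n$, which proves (ii). ∎

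**Completion of the lower bound.** Put

$$\Delta=\|\bar g-b\|_1\le4,\qquad \beta=\frac{\varepsilon}{4\kappa},\qquad a=\frac{\eta}{\Delta/2+\beta},\qquad s^2=a.$$

We choose $\gamma$ small, then $\eta$ small, and then $n\in\mathcal N$ large. Since $\eta/(2+\beta)\le a\le\eta/\beta$, we may assume that $a\le\min(c,1)$ and that the bound in Lemma A.2(ii) is at most $5a^2\gamma$.

We build two priors on model (1). The first uses the table $af$, which belongs to the same candidate as $f$, and the baselines $\alpha=\mathrm{cl}(\xi-ab/2)$. Define

$$r^\circ=(\bar X-X)+(\xi-ab/2-\alpha)-\tfrac a2(\bar g-b).$$

Then $\alpha+af+r^\circ=\bar X-a\bar g/2$. At each $\mathbf z$ this vector has law

$$N\big(\tfrac a2(\bar f+\bar f')(\mathbf z),\,s^2I\big). \tag{8}$$

We bound the $|\cdot|_1$-norms of the three terms of $r^\circ(\mathbf Z)$.

- By Markov's inequality, the first exceeds $a\beta/3$ with probability at most $45\gamma/\beta^2$.
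- Since $|y-\mathrm{cl}(y)|\le y^4$, the second has mean at most $8(3a^2+a^4)\le32a^2$. It exceeds $a\beta/3$ with probability at most $96a/\beta$.
- By concentration of the design, the third exceeds $a\Delta/2+a\beta/3$ with probability $o(1)$.

Our choices can therefore ensure that $\mathbb P(|r^\circ(\mathbf Z)|_1>\eta)\le\varepsilon/16$. Set $r(\mathbf z)=r^\circ(\mathbf z)$ when $|r^\circ(\mathbf z)|_1\le\eta$, and $r(\mathbf z)=0$ otherwise. The resulting prior is supported on (1). Its data law is within $\varepsilon/16$ in total variation of the law with outcomes (8).

The second prior uses the table $af'$, the baselines $\alpha'=\mathrm{cl}(\xi+ab/2)$, and the remainder

$$(\bar X'-X')+(\xi+ab/2-\alpha')+\tfrac a2(\bar g-b),$$

truncated in the same way. Before truncation its outcomes are $\bar X'+a\bar g/2$, which again have law (8). The two data laws are thus within $\varepsilon/8$ in total variation.

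Under both priors the target lies in $[-2a,2a]$, so we may clip any estimator to this interval. Its expectations under the two laws then differ by at most $a\varepsilon/2$. The expected targets differ by $a\theta(\bar g)$. Adding the two mean absolute errors and using (6),

$$2R_n(\eta)\ge a\theta(\bar g)-\frac{a\varepsilon}2\ge a\Big(\kappa\Delta+\frac\varepsilon2\Big)=2\kappa\eta.$$

Hence $R(\eta)\ge\kappa\eta$ for all small $\eta$. Since $\kappa<\kappa^*$ was arbitrary, the theorem follows. ∎

### A.5 Proof of Theorem 5.1

Let $q=1-p$. The functions $\chi_T=\prod_{j\in T}(z_j-p)/\sqrt{pq}$ are orthonormal under the design. For $|T|\le d+1$ they are bounded by a constant $A=A(d,p)$. It suffices to prove the lower bound in (4) for symmetric exposure and the upper bound for general exposure.

**Lower bound in (4).** Let $S\ni i$ have at most $d+1$ elements. For the direct effect put $T(S)=S$. For the total effect let $T(S)$ be whichever of $S$ and $S\setminus\{i\}$ has odd size. For fixed $i$, the map $S\mapsto T(S)$ is injective.

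With $T=T(S)$, the value of $|\theta_i(\chi_T)|$ for the direct and the total effect is, respectively,

$$(pq)^{-1/2}(p/q)^{(|T|-1)/2}\qquad\text{and}\qquad(q/p)^{|T|/2}+(p/q)^{|T|/2}.$$

Both are at least $2c_0$ for some $c_0=c_0(d,p)>0$.

Given $w\in\mathcal W(\kappa,D)$, put $S$ on the list of $i$ when $|\mathbb Ew_i\chi_{T(S)}|\ge c_0$. By Bessel's inequality each list has length at most $\kappa^2/c_0^2$.

Suppose that $w$ has bias at most $\varepsilon$ on the symmetric model of $G$, and write $T_i=T(S_i^G)$. That model contains the tables $f_i=\pm\chi_{T_i}/A$ for all choices of signs. Hence

$$\frac1n\sum_i\big|\mathbb Ew_i\chi_{T_i}-\theta_i(\chi_{T_i})\big|\le A\varepsilon.$$

Each unit whose list misses $S_i^G$ contributes at least $c_0$ to the sum. The lists therefore $(A\varepsilon/c_0)$-cover $G$. Applying this to all weights in a pair cover gives $L^*\le\kappa^2/c_0^2$ for every $\kappa>\kappa^*$.

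**Upper bound in (4).** Let $L=L^*<\infty$. Given a list system of length $L$, join $i$ and $j$ when each appears in a set on the other's list. The resulting graph $H$ has degree at most $Ld$. It contains every edge of $G$ whose two endpoints are covered.

Delete from the list of $i$ all sets not contained in $S_i^H$. If the original system $\varepsilon$-covers $G$, the pruned system $(d+1)\varepsilon$-covers it.

Take two pruned systems, with graphs $H$ and $H'$. Let $V_i$ be the span of the constants and of all $\chi_T$ with $T$ contained in a set on either list of $i$. Its dimension is at most $2^{d+2}L$. For $h\in V_i$, the Cauchy–Schwarz inequality and (T4) give

$$|\theta_i(h)|\le2\max|h|\le2A\sqrt{2^{d+2}L}\,(\mathbb Eh^2)^{1/2}\le C\sqrt L\,\mathbb E|h|.$$

By the Hahn–Banach theorem there is a function $w_i$ of the treatments in $S_i^H\cup S_i^{H'}$ with $|w_i|\le C\sqrt L$ and $\mathbb Ew_ih=\theta_i(h)$ on $V_i$. Taking $h=1$ shows that $w_i$ has mean zero. Each treatment enters at most $2Ld+1$ weights, so $I(w)$ is bounded.

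If either original system $\varepsilon$-covers $G$, the bias of $w$ on the general model of $G$ is at most $(C\sqrt L+2)(d+1)\varepsilon$. There are $e^{o(n)}$ pairs of systems and $\varepsilon$ is arbitrary, so $\kappa^*\le C\sqrt L$.

**(a) is equivalent to (b).** By Theorem 4.1 and (4), statement (a) is equivalent to $L^*<\infty$. If $L^*<\infty$, let $\varepsilon\downarrow0$ slowly with $n$. The graphs $H$ above then establish (b). Conversely, given (b), list all subsets of $S_i^H$ that contain $i$ and have at most $d+1$ elements. This gives $L^*\le2^{d'}$.

**(b) implies (c).** Apply (3) with the graphs of (b) as indices. For the pair $H,H'$, use the Horvitz–Thompson estimator for general exposure on $H\cup H'$. Its weights are bounded by $A'=\min(p,q)^{-(2d'+1)}$.

Let $H$ contain all but $o(n)$ edges of the true graph $G$. For any $H'$, only $o(n)$ units contribute to the bias, which is uniformly $o(1)$ by Cauchy–Schwarz.

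Put $\ell=2d'+d+1$. Each term $w_iY_i$ depends on at most $\ell$ treatments, and each treatment enters at most $\ell$ terms. The bounded differences of $\sum_iw_iY_i$ thus satisfy $\sum_jc_j^2\le4A'^2\ell^2n$. By (5), (T1) and a union bound, for large $n$,

$$\mathbb P\big(|\hat\theta-\theta(Y)|>t\big)\le e^{o(n)}\exp\Big(-\frac{nt^2}{8A'^2\ell^2}\Big).$$

So (c) holds with $V=9A'^2\ell^2$.

**(c) implies (a).** Work with general exposure. Take any $0<\kappa<\kappa^*$ and apply Lemma A.2. Put

$$\vartheta=\theta(\bar g)\in[\varepsilon,4],\qquad \omega_i=\{\mathbb E(\bar g_i-b_i)^2\}^{1/2}\le4,\qquad \bar\omega=C_0\vartheta/\kappa.$$

By (T4) and (6), $n^{-1}\sum_i\omega_i\le\bar\omega$.

Fix $\gamma<\varepsilon/4$ with $10\gamma\le(C_0\varepsilon/\kappa)^2$. Take $s=1/10$ and $a=4t/\vartheta$, where $t$ is small and fixed. Let $\zeta_i\sim N(0,s^2(1+\omega_i/\bar\omega))$ be independent of each other and of everything else. Let $P$ and $P'$ be the data laws under the random tables

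$$Y=\xi+\zeta+af,\qquad Y'=\xi+\zeta+ab+af'.$$

Each of these tables follows a graph in $\mathcal G_n$ exactly.

The variances of $\xi_i+\zeta_i$ average at most $0.03$, and they are bounded independently of $n$ and $t$. A Chernoff bound gives $|\xi+\zeta|_2\le1/2$ except with probability $e^{-c'n}$, where $c'>0$ does not depend on $t$. On this event both tables satisfy the moment bound in (c), provided $a\le1/6$.

The mean targets differ by $a\vartheta=4t$. By Lemma A.2(i), each target is within $a\gamma<t$ of its mean except with probability $e^{-cn}$. Compare the estimator in (c) with the midpoint of the two means. For small $t$, this test has both error probabilities at most $3e^{-nt^2/V}$. By (T5),

$$\mathrm{KL}(P\|P')\ge(1-o(1))\,nt^2/V.$$

For an upper bound, glue the two couplings of Lemma A.2(ii) at each $\mathbf z$ so that $\bar X-\bar X'=a\bar g$. This is possible because the two Gaussian laws are translates of each other. Then

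$$X-X'-ab=(X-\bar X)+(\bar X'-X')+a(\bar g-b).$$

For large $n$ each coupling costs at most $5a^2\gamma$. By convexity of relative entropy,

$$\mathrm{KL}(P\|P')\le\sum_i\frac{\mathbb E\big(X_i(\mathbf Z)-X_i'(\mathbf Z)-ab_i\big)^2}{2\operatorname{Var}\zeta_i}\le\frac{3a^2}{2s^2}\Big(10\gamma n+\bar\omega\sum_i\omega_i\Big)\le300\,a^2\bar\omega^2n.$$

The last expression equals $4800\,C_0^2t^2n/\kappa^2$. Comparing the two bounds gives $\kappa^2\le4800\,C_0^2V$. Hence $\kappa^*<\infty$, and (a) follows from Theorem 4.1. ∎

### A.6 Proof of Theorem 5.2

Condition on the treatments in $S$. If they agree with $\mathbf u$, then $h_i^{\mathbf u}=2^m$. If they disagree with $\mathbf u$ somewhere on $S\cap S'$, then $h_i^{\mathbf u}=0$. In the remaining case the conditional mean of $h_i^{\mathbf u}$ is

$$2^m\Big(2^{-k}-\frac{1-2^{-k}}{2^k-1}\Big)=0.$$

Hence $\mathbb Eh_i^{\mathbf u}f_i=f_i(\mathbf u)$ whenever $f_i$ depends only on $S$, and likewise for $S'$. The weights therefore have mean zero and are unbiased on both models.

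The two assignments that define $w_i$ differ at $i\in S\cap S'$. The two terms of $w_i$ thus have disjoint supports, and $|w_i|\le2^{d+1}$.

If $G$ is the true graph, one treatment changes $\sum_iw_i^{G,G'}(\alpha_i+f_i)$ by at most $(2d+1)2^{d+3}$. The stated bound follows from (5), (T1) and a union bound over the $K$ choices of $G'$.

These at most $K^2$ weights have bounded influence for fixed $d$. So $\kappa^*\le2^{d+1}$ when $\log K=o(n)$.

For the reverse inequality, let $G$ be $d$-regular. Let $f_i$ indicate that $\mathbf z$ agrees on $S_i^G$ with $\mathbf 1$ for the total effect, or with $\mathbf e_i$ for the direct effect. Then $\theta(f)=1$ and $\langle w,f\rangle\le2^{-(d+1)}\|w\|_\infty$, so $\kappa^*\ge2^{d+1}$. ∎

### A.7 Proof of Proposition 5.3

For each $\mathbf z$, let $v(\mathbf z)\in\{0,1\}$ be a value taken by at most half of its coordinates. For a partition $G$ of the units into cliques of size $d+1$, let $m_G(\mathbf z)$ be the fraction of cliques on which $\mathbf z$ is identically $v(\mathbf z)$. Put $\pi_n=2^{-(d+1)}+n^{-1/4}$.

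For a uniformly random partition, $\mathbb Em_G(\mathbf z)\le2^{-(d+1)}$. By (T1), $m_G(\mathbf z)>\pi_n$ with probability $o(1)$, uniformly in $\mathbf z$. Draw $n^2$ partitions independently. By (T1) and a union bound over the $2^n$ assignments, there is a draw in which, for every $\mathbf z$, only a fraction $o(1)$ of the partitions have $m_G(\mathbf z)>\pi_n$. This draw is our class.

Choose $G$ uniformly from the draw, and let $\sigma_0,\sigma_1$ be independent random signs. Put $a=\eta/\pi_n\le1$ and $\alpha=0$. Let $f_i(\mathbf z)=a\sigma_v$ if $\mathbf z$ is identically $v$ on the clique of $i$, and $f_i(\mathbf z)=0$ otherwise. Then $\theta(f)=a(\sigma_1-\sigma_0)$.

When $m_G(\mathbf z)\le\pi_n$, let $r(\mathbf z)$ cancel $f(\mathbf z)$ on the cliques counted by $m_G(\mathbf z)$ and vanish elsewhere. Otherwise let $r(\mathbf z)=0$. This satisfies (1).

Under any design, $m_G(\mathbf Z)\le\pi_n$ with probability $1-o(1)$. On this event the data are determined by $(G,\mathbf Z,\sigma_{1-v(\mathbf Z)})$, and given these variables the target has variance $a^2$. Every estimator therefore has Bayes mean squared error at least $(1-o(1))a^2$. Since $a\to2^{d+1}\eta$, the result follows. ∎
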